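# HOW MANY WORLDS CAN WITHDRAWAL SURVIVE? SHARP GAUSSIAN LIMITS FOR REMOVING A FORENSIC TRACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continual forensic detector must be able to stop using a trace that has become misleading. The CUE detector guarantees this algebraically for a linear core and leaves nonlinear heads open. We study withdrawal from all heads: given the label, the representation must be independent of the trace in every processing world. In a Gaussian model with $d$ features, a fixed class signal $s$, and one scalar trace, we determine the detection quality that remains. Affine representations fall to chance after $d+1$ generic worlds. Randomized nonlinear representations last much longer. For $d^\alpha$ known worlds with independent Gaussian trace loadings and worst-case leakage $d^{-\beta}$, the optimal AUROC converges to the value of a one-dimensional problem of order $\lfloor\min\{\alpha,2\beta\}\rfloor$, provided the minimum is not an integer. If $s\to\infty$ with $s=d^{o(1)}$, exact withdrawal across $d^{cs^2}$ such worlds permits AUROC tending to one for $c<1/2$ and forces AUROC to one half for $c>1/2$. The critical exponent is thus the Chernoff information between the classes. In every dimension, exact withdrawal on a positive-measure set of worlds leaves only chance performance.

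## 1 INTRODUCTION

Forensic detectors rely on traces such as compression or resampling patterns. A trace can stay measurable after it stops indicating authenticity, and the detector should then withdraw it. Deleting its coordinate is insufficient because processing mixes the trace into other features. The mixture changes with the processing chain, which the detector does not observe.

Anonymous (2027) introduce Continual Updating of Evidence (CUE) for this setting. Their Proposition 7 shows that suspension removes an explicit score term and that a projected linear core cannot restore a coefficient along the sensor direction. Their Appendix I.2 leaves exact control of nonlinear heads open. Separately, their Corollary 4 gives conditions under which a shared space preserves optimal AUROC for any number of worlds. *It is natural to hope that withdrawal can also be made insensitive to the number of worlds.*

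We ask how far such an extension can go. We use a $d$-feature version of the processing shear in their Equation 130, and we allow arbitrary randomized representations and measurable heads.

The number of worlds turns out to be decisive. When the trace is small, different worlds produce nearly identical inputs. A representation that hides the trace must then be insensitive to small movements of each class mean. About $d^k$ generic worlds force insensitivity to order $k$. For random worlds in high dimension, we prove that this is the only obstruction, away from integer exponents.

The results have three parts.

- **Impossibility.** For almost every family of $\binom{d+k}{k}$ worlds, exact withdrawal limits AUROC to a dimension-free value $A_k(s)$. For Gaussian random worlds, the bound extends to small leakage (Section 3.3).
- **Matching construction.** For $d^\alpha$ known Gaussian random worlds with $\alpha<k+1$, a randomized representation approaches $A_k(s)$ with zero leakage (Section 4).
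- **Sharp threshold.** For large $s$, the value $A_k(s)$ falls from nearly one to nearly one half within $O((s\log s)^{2/3})$ of $k=s^2/2$ (Section 3.2).

## 2 RELATED WORK

**Erasure under one distribution.** Nullspace projection and LEACE remove linearly accessible concepts (Ravfogel et al., 2020; Belrose et al., 2023). Basu Roy Chowdhury et al. (2025) study the limits of perfect erasure on finite supports, and Simai et al. (2026) give conditions for maximally informative nonlinear erasure. For a correlated Gaussian pair, useful perfect privacy requires access to the private variable (Rassouli & Gündüz, 2017). We grant this access, which makes withdrawal in a single world trivial. Our conditional-independence criterion also appears in equalized odds and counterfactual invariance (Hardt et al., 2016; Veitch et al., 2021).

**Changing distributions.** The closest impossibility results are those of Lechner et al. (2021). They rule out nontrivial fair representations under arbitrary distribution shift and give a two-task obstruction at perfect accuracy. Thresholds linear in dimension occur for linear invariant risk minimization (Rosenfeld et al., 2021). To our knowledge, earlier work does not give matching utility bounds for unrestricted erasure as the number of worlds grows.

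**Mathematical tools.** Plateaus between powers of the dimension are familiar from kernel regression (Ghorbani et al., 2021), and we use the same near-orthogonality of random tensor powers. Shrinking interpolation nodes into derivative conditions follows de Boor & Ron (1990). The resulting conditions resemble higher-order orthogonality (Mackey et al., 2018). Our threshold rests on the localization of weighted polynomials (Mhaskar & Saff, 1985).

## 3 WITHDRAWING EVIDENCE ACROSS WORLDS

### 3.1 Setting and Objective

**Changing processing.** An image has label $y\in\{-1,+1\}$, trace $T\in\mathbb R$, and remaining features

$$X=ys\,e_1+T\rho+\xi,\qquad \xi\sim\mathcal N(0,I_d).\tag{1}$$

Here $s>0$, and $\xi$ is independent of $(y,T)$. The *loading* $\rho\in\mathbb R^d$ identifies the world. The trace may have any everywhere-positive density, depending on both class and world, so its evidential value may weaken or reverse.

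**Representations and leakage.** A representation draws $Z$ from a Markov kernel $K_t(\cdot\mid x)$ into a standard Borel space. Its designer knows the signal $se_1$ and a family $\Omega=\{\rho_1,\ldots,\rho_H\}$. At prediction time, the kernel sees only $(T,X)$.

Write $Q_{\rho,y,t}$ for the law of $Z$ given the world, label, and trace, and $Q_{\rho,y}$ for its average over the trace. The *leakage* is at most $\varepsilon$ if

$$\mathrm{TV}(Q_{\rho,y,t},Q_{\rho,y,t'})\le\varepsilon\tag{2}$$

for every $\rho\in\Omega$, both labels, and all $t,t'$ outside a Lebesgue-null set. Withdrawal is *exact* when $\varepsilon=0$, that is, when $Z\perp T\mid y$ in every world. No head can then have a within-class score distribution that depends on the trace.

**What remains detectable?** Let $\mathcal A^*(Q_+,Q_-)$ be the best AUROC of a measurable score, with ties counted as one half. Define

$$V_\varepsilon(\Omega)=\sup_{K\text{ satisfying (2)}}\ \min_{\rho\in\Omega}\mathcal A^*(Q_{\rho,+},Q_{\rho,-}).$$

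Our upper bounds hold in each world separately. Our constructions use one head for all worlds.

**Affine representations.** In one world, $X-T\rho$ is exact and attains AUROC $\Phi(\sqrt2s)$. Now consider $Z=MX+Tc+\zeta$ with independent noise $\zeta$. Changing $t$ translates its law along $M\rho+c$, so any leakage below one requires $M\rho+c=0$ on $\Omega$. If the loadings affinely span $\mathbb R^d$, then $M=0$ and $c=0$. Thus $d+1$ generic worlds reduce affine withdrawal to chance.

### 3.2 The Optimal Detection Quality

For a channel $J$ with scalar input and an output event $B$, put

$$g_B(\mu)=\int J(B\mid x)\,\phi(x-\mu)\,dx,$$

where $\phi$ is the standard normal density. Its class laws are $Q_y(B)=g_B(ys)$. Call $J$ *$k$-flat* if $g_B^{(j)}(\pm s)=0$ for every $B$ and $1\le j\le k$. Define

$$A_k(s)=\sup_{J\ k\text{-flat}}\mathcal A^*(Q_+,Q_-).\tag{3}$$

These values are nonincreasing in $k$, and $A_0(s)=\Phi(\sqrt2s)$.

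**Proposition 1 (Limiting AUROC after withdrawal).** *Fix $s>0$, $\alpha\in(0,\infty)$, and $\beta\in(0,\infty]$, with $\min\{\alpha,2\beta\}$ not an integer. Draw $H=\lceil d^\alpha\rceil$ independent $\mathcal N(0,I_d)$ loadings. Set $\varepsilon=d^{-\beta}$, interpreted as zero for $\beta=\infty$. As $d\to\infty$,*

$$V_\varepsilon(\Omega)\longrightarrow A_{\lfloor\min\{\alpha,2\beta\}\rfloor}(s)\qquad\text{in probability.}$$

The effective number of worlds is therefore $\min\{H,\varepsilon^{-2}\}$. The next result describes the limiting values.

**Proposition 2 (The cost of flatness).**

*(a) For $s\ge1$ and $0\le k\le s^2$, put*

$$\Delta=12s^3\exp\left(-\frac{|k-s^2/2|^{3/2}}{2s}\right).$$

*If $k\le s^2/2$, then $A_k(s)\ge1-\Delta$. If $k\ge s^2/2$, then $A_k(s)\le\frac12+\Delta$.*

*(b) For fixed $s>0$, every $A_k(s)$ exceeds $1/2$, and*

$$A_k(s)-\tfrac12=\exp\{-k\log k+O_s(k)\}\qquad(k\to\infty).$$

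**Corollary 1 (Critical number of worlds).** *Let $d\to\infty$ and $s\to\infty$ with $s=d^{o(1)}$. For fixed $c>0$, draw $\lceil d^{cs^2}\rceil$ independent $\mathcal N(0,I_d)$ loadings. In probability,*

$$V_0(\Omega)\longrightarrow\begin{cases}1,&c<1/2,\\[2pt] 1/2,&c>1/2.\end{cases}$$

The critical exponent $s^2/2$ equals the Chernoff information between $\mathcal N(s,1)$ and $\mathcal N(-s,1)$. For affine representations the exponent is one, however strong the signal. Appendices D and E prove these statements.

### 3.3 An Obstruction for Every Representation

**Proposition 3 (Many worlds force flatness).** *Fix $s>0$ and $k\ge0$.*

*(a) In any dimension, if no nonzero polynomial of degree at most $k$ vanishes on $\Omega$, then $V_0(\Omega)\le A_k(s)$. This condition holds for Lebesgue-almost every family with $H\ge\binom{d+k}{k}$.*

*(b) For independent $\mathcal N(0,I_d)$ loadings, suppose $d\to\infty$, $H/d^k\to\infty$, and $\varepsilon d^{k/2}\to0$. Then $V_\varepsilon(\Omega)\le A_k(s)+o_P(1)$.*

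*Both bounds hold with the best world in place of the worst.*

Appendix B gives the proof. Part (a) also applies to worlds not anticipated by the designer.

**Corollary 2 (Unseen worlds).** *In any dimension, a representation that is exact on a set of loadings with positive Lebesgue measure has optimal AUROC $1/2$ throughout that set.*

## 4 METHODOLOGY

The construction starts from a $k$-flat channel $J$. Write $x=(x_1,x_\perp)$ and $\rho_i=(r_i,v_i)$.

### 4.1 Suppressing the Trace

For small $|t|$, we apply $J$ to $x_1$. Flatness makes the trace's effect $O(|tr_i|^{k+1})$. For larger $|t|$, the remaining coordinates identify the world. We select the center $tv_j$ nearest to $x_\perp$ and apply $J$ to $x_1-tr_j$.

### 4.2 Removing the Remaining Leakage

Exactness requires cancelling the residual error simultaneously in all worlds. We do this by perturbing the channel's output probabilities. The perturbation must be uniformly small, even as $t\to0$ and the input distributions merge. Lemma 2 shows that Gaussian averages can be prescribed in almost $d^{k+1}$ worlds at a cost proportional to $|t|^{-(k+1)}$. Flatness offsets this cost.

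### 4.3 Finite-Dimensional Guarantee

**Proposition 4 (Attaining the flat-channel value).** *There is an absolute constant $C_1$ with the following property. Let $s>0$, $k\ge0$, $d\ge3$, and $H\ge2$, with independent $\mathcal N(0,I_d)$ loadings. Set*

$$\ell=\log H+(k+1)\log d,\qquad \delta=\left(\frac{C_1\ell^2}{d}\right)^{(k+1)/2},\qquad\eta=\sqrt H\,\delta.$$

*(a) With probability at least $1-1/d$, we have $V_\delta(\Omega)\ge A_k(s)-\delta$.*

*(b) With probability at least $1-1/d-\eta$, we have*

$$V_0(\Omega)\ge A_k(s)-9\sqrt{(1+1/s)\eta}.$$

Appendix C gives the proof.

## 5 EXAMPLES AND SCOPE

**The first constraint reverses confident decisions.** Let $x_0>0$ solve $2\cosh(sx_0)=e^{x_0^2/2}$. Among $1$-flat channels, balanced accuracy is maximized by predicting $\operatorname{sign}(x)$ for $|x|<x_0$ and the opposite label for $|x|>x_0$ (Appendix D.3). Its accuracy is

$$\Phi(s)-\Phi(s-x_0)+\Phi(-s-x_0).\tag{4}$$

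Errors in the far tail cancel the rule's sensitivity near the decision boundary.

**The loss is substantial at moderate dimension.** Take $d=1024$ and $s=1$, the values used in Proposition 1 of Anonymous (2027). Appendix D gives the following bounds under exact withdrawal.

| Generic worlds | Best affine AUROC | Best unrestricted AUROC |
|---|---|---|
| 1 | 0.921 | 0.921 |
| 1,025 | 0.5 | below 0.806 |
| 525,825 | 0.5 | below 0.714 |

**Scope.** The construction is an existence result with an unspecified constant. We claim neither efficiency nor attainment at $d=1024$. It needs a condition on the loadings, since two worlds differing only along $e_1$ already force chance performance (Appendix B).

Leakage is measured uniformly over trace values. The obstruction uses small values, so Proposition 3(b) does not cover leakage averaged over $T$. Integer exponents in Proposition 1 remain open. CUE's algebraic guarantee is weaker than Equation 2 and is unaffected by our bounds.

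## 6 CONCLUSION

In the Gaussian model of Equation 1, withdrawal can be extended to all nonlinear heads, at a cost that grows with the number of worlds. For known random worlds, a one-dimensional flatness problem gives the limiting cost between integer exponents. Strong signals sustain exact withdrawal up to the exponent $s^2/2$. No representation remains both informative and exact over a positive-measure family.

## AI USE STATEMENT

An AI system developed the arguments and wrote this manuscript. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

Appendices A–E contain the proofs and state the external results they use. There are no experiments. Numerical values are evaluations of displayed formulas.

## A ELEMENTARY OPERATIONS ON CHANNELS

Changing the class laws by total variation distances $\epsilon_+$ and $\epsilon_-$ changes every score's AUROC by at most $\epsilon_++\epsilon_-$. Let $\mathrm{He}_j$ denote the probabilists' Hermite polynomial. For $|f|\le1$ and a unit vector $w$,

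$$\left|\partial_w^j\,\mathbb E f(\mu+\xi)\right|\le\mathbb E|\mathrm{He}_j(\xi_1)|\le\sqrt{j!}.\tag{5}$$

In particular, $\mathrm{TV}(\mathcal N(\mu,I),\mathcal N(\mu',I))\le\|\mu-\mu'\|$.

**Binning.** Any output can be reduced to $L$ symbols at an AUROC cost of at most $1/L$. Take an optimal score, break ties with an independent uniform variable, and form $L$ consecutive bins of equal probability under $Q_-$. A positive–negative pair keeps its order unless both fall in one bin, which has probability $1/L$. Binning preserves any bound on $\sup_B|g_B^{(j)}(\pm s)|$, because a $[0,1]$-valued function is an average of indicators.

**Repair.** Given a channel $J$ with $L$ outputs and functions $|h_z|\le b$, put $\bar h=L^{-1}\sum_zh_z$. Then

$$J'(z\mid\cdot)=\frac{J(z\mid\cdot)+h_z-\bar h+2b}{1+2Lb}\tag{6}$$

is a channel. In each application, we prescribe integrals of $h_z$ that sum to zero over $z$. The corresponding integrals of $\bar h$ therefore vanish.

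**Lemma 1 (Approximate flatness).** *Suppose $|g_B^{(j)}(\pm s)|\le\epsilon\le1$ for all $B$ and $1\le j\le k$. Then the channel's optimal AUROC is at most $A_k(s)+C_{k,s}\sqrt\epsilon$.*

*Proof.* Assume $\epsilon>0$ and bin the output with $L=\lceil\epsilon^{-1/2}\rceil$. The functions $\phi^{(j)}(x\mp s)$, $0\le j\le k$, are linearly independent. Integration against them therefore maps $L^\infty$ onto $\mathbb R^{2k+2}$ and has a bounded right inverse.

Choose $h_z$ whose Gaussian average vanishes at $\pm s$ and whose first $k$ derivatives there cancel those of $g_{\{z\}}$. We can take $|h_z|\le b=C'_{k,s}\epsilon$. The prescribed values sum to zero because $\sum_zg_{\{z\}}=1$. Equation 6 gives a $k$-flat channel and moves each class law by at most $2Lb$. The total AUROC loss is at most $1/L+4Lb$. □

## B PROOF OF THE OBSTRUCTION

We first show that withdrawal makes the class laws agree across worlds. Signed combinations of worlds then recover derivatives.

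Fix a representation satisfying Equation 2, and call trace values outside its exceptional set *regular*. Convexity gives $\mathrm{TV}(Q_{\rho,y,t'},Q_{\rho,y})\le\varepsilon$ for regular $t'$. Also,

$$\mathrm{TV}(Q_{\rho_i,y,t'},Q_{\rho,y,t'})\le|t'|\,\|\rho_i-\rho\|.$$

Letting $t'\to0$ through regular values yields

$$\mathrm{TV}(Q_{\rho_i,y,t},Q_{\rho,y})\le2\varepsilon\tag{7}$$

for all $\rho_i,\rho\in\Omega$ and regular $t$. Fix any $\rho\in\Omega$ and write $Q_y=Q_{\rho,y}$.

This already proves the two-world example in Section 5. If $\rho_2-\rho_1$ is a nonzero multiple of $e_1$, choose regular values approaching the solution of $se_1+t\rho_1=-se_1+t\rho_2$. For $\varepsilon=0$, Equation 7 gives $Q_+=Q_-$.

### B.1 Exact Withdrawal

*Proof of Proposition 3(a).* Evaluation on $\Omega$ is injective on polynomials of degree at most $k$. For each $1\le j\le k$, there are consequently weights with

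$$\sum_ia_ip(\rho_i)=\partial_1^jp(0)\qquad(\deg p\le k).$$

In particular, $\sum_ia_i=0$.

For regular $0<|t|\le1$, set $G(\mu)=\mathbb E K_t(B\mid\mu+\xi)$. Equation 7 gives $G(yse_1+t\rho_i)=Q_y(B)$ for all $i$. Expand to degree $k$ around $yse_1$ and sum with weights $a_i$. By Equation 5,

$$0=t^j\partial_1^jG(yse_1)+O(|t|^{k+1}),$$

with a constant depending only on $\Omega$ and $k$.

Thus the scalar channel $x_1\mapsto\mathbb E K_t(\cdot\mid x_1,\xi_\perp)$ satisfies Lemma 1 with $\epsilon=O(|t|)$. Its class laws are within $O(|t|)$ of $Q_\pm$. Letting $t\to0$ proves $\mathcal A^*(Q_+,Q_-)\le A_k(s)$.

Finally, the determinant evaluating the $\binom{d+k}{k}$ monomials at equally many points is a nonzero polynomial in those points. It is nonzero almost everywhere. □

### B.2 Small Leakage

*Proof of Proposition 3(b).* Let $t_*=d^{-1/2}$ and let $\phi_d$ be the standard density on $\mathbb R^d$. For $0\le j\le k$, define

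$$a_{ij}=\frac{d^{j/2}\mathrm{He}_j(r_i)}{H},\qquad F_j(x)=\sum_ia_{ij}\phi_d(x-t_*\rho_i).$$

Gaussian integration by parts gives $\mathbb EF_j=(-\partial_1)^j\tilde\phi_d$, where $\tilde\phi_d$ is the $\mathcal N(0,(1+1/d)I)$ density. Cauchy–Schwarz and independence give, for $d\ge8$,

$$\mathbb E\|F_j-\mathbb EF_j\|_1^2\le\mathbb E\int\frac{(F_j-\mathbb EF_j)^2}{\phi_d}\le\frac{d^j}{H}\mathbb E\left[\mathrm{He}_j(r_1)^2e^{\|\rho_1\|^2/d}\right]\le\frac{C_kd^j}{H}.$$

The last step uses $\mathbb Ee^{2\|\rho_1\|^2/d}=(1-4/d)^{-d/2}\le16$. Moreover,

$$\sum_ia_{i0}=1,\qquad \mathbb E\Big(\sum_ia_{ij}\Big)^2=\frac{j!\,d^j}{H}\quad(j\ge1),\qquad\mathbb E\sum_i|a_{ij}|\le\sqrt{j!}\,d^{j/2}.$$

These estimates involve only the loadings, so the errors below are uniform over representations.

Choose a regular $t$ with $|t-t_*|\max_i\|\rho_i\|\le d^{-k-1}$. By Equation 7, applying $K_t$ to $\mathcal N(yse_1+t_*\rho_i,I)$ gives a law within $2\varepsilon+d^{-k-1}$ of $Q_y$. Summing with weights $a_{ij}$ yields, uniformly in $B$,

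$$\int K_t(B\mid x+yse_1)\,(-\partial_1)^j\tilde\phi_d(x)\,dx=\mathbf 1_{\{j=0\}}Q_y(B)+o_P(1).$$

Replacing the first coordinate's variance $1+1/d$ by one changes these finitely many derivatives by $o(1)$ in $L^1$. Hence the channel

$$x_1\longmapsto\mathbb EK_t\big(\cdot\mid x_1,\sqrt{1+1/d}\,\xi_\perp\big)$$

is flat up to $o_P(1)$ and has class laws within $o_P(1)$ of $Q_\pm$. Apply Lemma 1. □

## C PROOF OF THE CONSTRUCTION

### C.1 Bounded Interpolation of Gaussian Averages

We use Gaussian hypercontractivity: a polynomial $p$ of degree at most $m$ satisfies $\|p\|_q\le(q-1)^{m/2}\|p\|_2$ for $q\ge2$ (Janson, 1997, Chapter 5). Function norms in this subsection refer to standard Gaussian measure.

**Lemma 2 (Interpolation at every scale).** *Let $m\ge1$ and $0<\sigma\le1$. Suppose $\|w_i\|\le1$ and*

$$\Big\|\sum_{i=1}^Ha_iw_i^{\otimes m}\Big\|\ge\sigma\|a\|\qquad\text{for all }a\in\mathbb R^H.$$

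*For $\tau\ne0$ and $c\in\mathbb R^H$, there is a function $u$ with $\mathbb Eu(\tau w_i+\xi)=c_i$ for every $i$ and*

$$\sup|u|\le\frac{4\sqrt{m!}}{\sigma}\left(\frac{e^2q}{\tau^2}\right)^{m/2}\|c\|,\qquad q=10+2\tau^2+2\log\frac H{\sigma^2}.\tag{8}$$

*It can be chosen jointly Borel in $(\tau,c,x)$.*

*Proof.* For $a\ne0$, let

$$F(x)=\sum_ia_i\exp\big(\tau w_i^\top x-\tau^2\|w_i\|^2/2\big).$$

Its degree-$j$ Hermite component has squared norm $\tau^{2j}\|\sum_ia_iw_i^{\otimes j}\|^2/j!$. Let $p$ be its projection onto degrees at most $m$, and put $D=\|p\|_2$. Then

$$D\ge\frac{\sigma|\tau|^m\|a\|}{\sqrt{m!}},\qquad\|F-p\|_2^2\le H\|a\|^2\frac{\tau^{2m}e^{\tau^2}}{m!}.$$

Consequently, $\|F\|_2\le\sqrt{2H}\,e^{\tau^2/2}D/\sigma$.

Set $M=e^mq^{m/2}D$. Hypercontractivity and $q\ge10$ imply

$$\mathbb E[p^2\mathbf1_{\{|p|>M\}}]\le\frac{\|p\|_q^q}{M^{q-2}}\le(qe^{2-q})^mD^2\le e^{-q/2}D^2.$$

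Splitting the expectation at $|p|=M$ gives

$$D^2=\mathbb E[Fp]\le M\|F\|_1+\|F\|_2e^{-q/4}D\le M\|F\|_1+D^2/2.$$

It follows that

$$\|a\|\le\frac{2\sqrt{m!}}{\sigma}\left(\frac{e^2q}{\tau^2}\right)^{m/2}\|F\|_1.$$

The functional $F\mapsto a^\top c$ is therefore well defined and bounded. Hahn–Banach and $(L^1)^*=L^\infty$ provide an interpolant with half the bound in Equation 8.

For measurability, fix $(\tau_0,c_0)$ with $c_0\ne0$. Take such an interpolant $u_0$, together with interpolants $u_1,\ldots,u_H$ for the coordinate vectors at $\tau_0$. The matrix $(\mathbb Eu_j(\tau w_i+\xi))_{ij}$ is continuous and equals the identity at $\tau_0$. Nearby problems thus have solutions $u_0+\sum_j\lambda_j(\tau,c)u_j$, with continuous coefficients vanishing at $(\tau_0,c_0)$. These satisfy Equation 8 on a neighborhood. Take a countable subcover and use the first neighborhood containing each parameter. For $c=0$, take $u=0$. □

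### C.2 Geometry of Random Worlds

Put $m=k+1$, so that $\ell\ge m$. Proposition 4 is trivial if $\delta\ge1$. We may therefore assume $d>C_1\ell^2$, with $C_1$ large.

Choose $m$ disjoint blocks of $n=\lfloor(d-1)/m\rfloor\ge d/(2m)$ coordinates in $x_\perp$. With probability at least $1-1/d$, for all $i\ne j$ and all blocks $l$,

$$r_i^2\le8\ell,\qquad\|v_i\|^2\le2d,\qquad\|v_i-v_j\|^2\ge d,\qquad\|v_i^{(l)}\|^2\ge\frac d{4m}.\tag{9}$$

Indeed, normal and chi-squared tails bound each failure probability by $e^{-3\ell}$, and there are at most $(m+3)H^2\le e^{2\ell}$ conditions.

For part (b), we may also assume $\eta<1$. We use the following form of Vershynin (2010, Theorem 5.62). Let $U_1,\ldots,U_H$ be independent unit vectors in $\mathbb R^N$, with $2\le H\le N$ and $\mathbb EU_iU_i^\top=I/N$. Put $\chi=\mathbb E\max_i\sum_{j\ne i}\langle U_i,U_j\rangle^2$. If $\chi\log H\le1$, their Gram matrix $G$ satisfies

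$$\mathbb E\|G-I\|_{\mathrm{op}}\le C\sqrt{\chi\log H}.$$

Apply this to $U_i=\bigotimes_l(v_i^{(l)}/\|v_i^{(l)}\|)$ with $N=n^m$. The assumption $\eta<1$ gives $H\le N\le d^m$.

The squared inner product of two independent uniform unit vectors in $\mathbb R^n$ exceeds $x/n$ with probability at most $2e^{-x/2}$. Its maximum over pairs and blocks therefore has $L^m$ norm at most

$$\frac{2\log(2mH^2)+2m}{n}\le\frac{Cm\ell}{d}.$$

Hence $\chi\le H(Cm\ell/d)^m$. Since $\log H\le m\log d\le(2\log d)^m$ and $m\log d\le\ell$,

$$\chi\log H\le H(2C\ell^2/d)^m.$$

For large $C_1$, Markov's inequality gives $G\succeq I/2$ except with probability $\eta$.

Set $w_i=v_i/\sqrt{2d}$. Keep only tensor entries with one index in each block, in any of the $m!$ orders. On the preceding events,

$$\Big\|\sum_ia_iw_i^{\otimes m}\Big\|^2\ge\frac{m!}{2(8m)^m}\|a\|^2\ge44^{-m}\|a\|^2.\tag{10}$$

Thus Lemma 2 applies with $\sigma^2=44^{-m}$.

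### C.3 Approximate and Exact Withdrawal

*Proof of Proposition 4(a).* Fix a $k$-flat channel $J$ with class laws $Q_\pm$. Use the representation in Section 4.1, switching at $t_0=\sqrt{8\ell/d}$.

For $|t|\le t_0$, Taylor's theorem and Equation 5 bound the change in every output probability by $|tr_i|^m/\sqrt{m!}$. For $|t|>t_0$, nearest-center decoding fails with probability at most $He^{-t^2d/8}\le d^{-m}$. Using the correct index would give exactly $Q_y$. Therefore

$$\mathrm{TV}(Q_{\rho_i,y,t},Q_y)\le\begin{cases}(8\ell t^2)^{m/2}/\sqrt{m!},&|t|\le t_0,\\ d^{-m},&|t|>t_0.\end{cases}\tag{11}$$

Both bounds are at most $\delta/2$ when $C_1\ge256$. The leakage and the AUROC loss are then at most $\delta$. Take the supremum over $J$. □

*Proof of Proposition 4(b).* Put $b=(1+1/s)\eta$, and assume $b<1$, since otherwise the claim is trivial. First bin $J$ into $L=\lceil b^{-1/2}\rceil$ symbols, and retain $Q_\pm$ for its class laws. Form the representation above and define its errors by

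$$c_{i,y,z}(t)=Q_y(z)-Q_{\rho_i,y,t}(z).$$

They are Borel in $t$, sum to zero over $z$, and vanish at $t=0$.

For $t\ne0$ and $\lambda=\pi/[4(1+s)]$, we seek corrections

$$h_z(t,x)=\cos(\lambda x_1)\,u(x_\perp)+\sin(\lambda x_1)\,u'(x_\perp),$$

where $u,u'$ depend on $t$ and $z$. Write $\gamma_i,\gamma_i'$ for their averages under $\mathcal N(tv_i,I)$. The average of $h_z$ in world $i$ and class $y$ is

$$e^{-\lambda^2/2}\big[\gamma_i\cos\lambda(tr_i+ys)+\gamma_i'\sin\lambda(tr_i+ys)\big].$$

Equating this to $c_{i,y,z}(t)$ gives a two-by-two system for each $i$. Its smallest singular value is

$$\sqrt2e^{-\lambda^2/2}\sin(\lambda s)\ge\frac{s}{2(1+s)}.$$

Solve these systems, and realize $\gamma,\gamma'$ by Lemma 2 with $\tau=t\sqrt{2d}$. This gives

$$\sup_x|h_z(t,x)|\le16(1+1/s)\sqrt{2H\,m!}\left(\frac{44e^2q}{\tau^2}\right)^{m/2}\max_{i,y}|c_{i,y,z}(t)|,$$

where $q\le2\tau^2+18\ell$.

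If $|t|\le t_0$, then $q\le50\ell$, and the powers of $t$ cancel against Equation 11. If $|t|>t_0$, then $q/\tau^2\le4$ and $\sqrt{m!}\le\ell^m$. In both cases,

$$\sup_x|h_z(t,x)|\le(1+1/s)\sqrt H\,(C\ell^2/d)^{m/2}\le b$$

for sufficiently large $C_1$. Set $h_z(0,\cdot)=0$.

Apply Equation 6 with this same $b$ for every $t$. In every world and at every trace value, the output law is

$$\frac{Q_y(z)+2b}{1+2Lb}.$$

Withdrawal is exact. Binning and repair cost at most $1/L+4Lb\le9\sqrt b$. Take the supremum over $J$. □

## D THE ONE-DIMENSIONAL PROBLEM

Let $\Gamma_k$ be the supremum of $[g(s)-g(-s)]/2$ over $g=f*\phi$ with $|f|\le1$ and $g^{(j)}(\pm s)=0$ for $1\le j\le k$. Taking $f=2J(B\mid\cdot)-1$, or conversely a binary channel, shows that $\Gamma_k$ is the supremum of $\mathrm{TV}(Q_+,Q_-)$ over $k$-flat channels.

A binary channel with total variation $v$ has optimal AUROC $(1+v)/2$. Every ROC curve at that total variation lies below $x\mapsto\min\{1,x+v\}$. Thus

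$$\frac{1+\Gamma_k}{2}\le A_k(s)\le1-\frac{(1-\Gamma_k)^2}{2}\le\frac12+\Gamma_k.\tag{12}$$

Let $E_y=\operatorname{span}\{\phi^{(j)}(x-ys):0\le j\le k\}$. Flatness is equivalent to

$$\int fF=g(ys)\int F\qquad(F\in E_y,\ y=\pm1).\tag{13}$$

Function norms now refer to Lebesgue measure. Let $\psi_j$ be the orthonormal Hermite functions, so that $\psi_0(x-ys),\ldots,\psi_k(x-ys)$ span $E_y$. They satisfy $|\psi_j|\le1$ (Indritz, 1961). Cauchy–Schwarz with weight $1+x^2$ gives $\|\psi_j\|_1\le\sqrt{\pi(j+3/2)}$, which is at most $3j$ for $j\ge1$. Mehler's formula states that, for $\tau>0$,

$$\sum_{j\ge0}e^{-\tau j}\psi_j(x)\psi_j(x')=\frac{1}{\sqrt{\pi(1-e^{-2\tau})}}\exp\left(-\frac{(x^2+x'^2)\cosh\tau-2xx'}{2\sinh\tau}\right).\tag{14}$$

### D.1 The Transition at $s^2/2$

*Proof of Proposition 2(a).* Put $D=|k-s^2/2|$. If $D<1$, then $\Delta>1$ and there is nothing to prove. Otherwise set $\tau=\sqrt D/s\in[1/s,1]$.

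**Below the threshold, the two spaces are nearly disjointly supported.** Suppose $k<s^2/2$ and $F\in\operatorname{span}(\psi_0,\ldots,\psi_k)$. Each coefficient has magnitude at most $\|F\|_1$. Cauchy–Schwarz and the diagonal of Equation 14 at parameter $2\tau$ give

$$|F(x)|\le\|F\|_1\frac{\sqrt{k+1}}{[\pi(1-e^{-4\tau})]^{1/4}}\exp\left(\tau k-\frac{x^2\tanh\tau}{2}\right).$$

Use $\sqrt{k+1}\le s$, $\pi(1-e^{-4\tau})\ge1/s$, and $\tanh\tau\ge\tau-\tau^3/3\ge\tau/2$. Integrating the Gaussian tail yields

$$\int_s^\infty|F|\le2s^{5/4}e^{-\tau D+s^2\tau^3/6}\|F\|_1\le\Delta\|F\|_1.$$

The same bound holds on $(-\infty,-s]$.

Thus $F_y\in E_y$ has at most a fraction $\Delta$ of its norm on $\{yx<0\}$. Splitting the line at zero gives

$$\|F_++F_-\|_1\ge(1-2\Delta)(\|F_+\|_1+\|F_-\|_1).$$

For $\Delta<1/2$, the functional

$$F_++F_-\longmapsto(1-2\Delta)\left(\int F_+-\int F_-\right)$$

is well defined and has norm at most one. Hahn–Banach represents it by some $|f|\le1$. This function satisfies Equation 13 with $g(\pm s)=\pm(1-2\Delta)$. Hence $A_k(s)\ge1-\Delta$, which is also trivially true for $\Delta\ge1/2$.

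**Above the threshold, both spaces approximate one density.** Suppose $k>s^2/2$, and let $\nu$ be the $\mathcal N(0,\tanh\tau)$ density. Setting $x'=s\cosh\tau$ in Equation 14 gives

$$\nu(x-s)=\sqrt{\frac{1+e^{-2\tau}}2}\;e^{s^2\sinh(2\tau)/4}\sum_{j\ge0}e^{-\tau j}\psi_j(s\cosh\tau)\psi_j(x).$$

Truncation, translation, and reflection provide $F_\pm\in E_\pm$ with

$$\|F_\pm-\nu\|_1\le3e^{s^2\sinh(2\tau)/4}\sum_{j>k}je^{-\tau j}\le3\left(\frac k\tau+\frac1{\tau^2}\right)e^{-\tau D+s^2\tau^3/2}\le\frac\Delta2.$$

Here we used $\sinh(2\tau)\le2\tau+2\tau^3$ on $[0,1]$ and $k\le s^2$. For admissible $f$, Equation 13 now implies

$$\left|g(ys)-\int f\nu\right|\le\left|1-\int F_y\right|+\|F_y-\nu\|_1\le\Delta.$$

Thus $\Gamma_k\le\Delta$, and Equation 12 finishes the proof. □

### D.2 Decay at Fixed Signal

*Proof of Proposition 2(b).* Let $P(\mu)=(\mu^2-s^2)^k$. For admissible $g$, integrate $\int_{-s}^sg'P^{(2k)}$ by parts $2k$ times. Each boundary term vanishes, because both $g'$ and $P$ have zeros of order at least $k$ at $\pm s$. Equation 5 gives

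$$\Gamma_k\le\frac{\sqrt{(2k+1)!}}{2(2k)!}\int_{-s}^s(s^2-\mu^2)^k\,d\mu\le e^{-k\log k+O_s(k)}.\tag{15}$$

For the reverse bound, let $P_y$ be the degree-$k$ Taylor polynomial at $ys$ of $ye^{\mu^2/4}(\mu+ys)^{-k-1}$. Define

$$p(\mu)=\sum_{y=\pm1}(\mu+ys)^{k+1}P_y(\mu),\qquad g(\mu)=p(\mu)e^{-\mu^2/4}.$$

Then $g(\pm s)=\pm1$, and its first $k$ derivatives vanish there. Cauchy's estimate on $|\mu-ys|=s$ bounds the sum of the absolute coefficients of $p$ by $C_s^{k+1}$.

Define $f$ by $\widehat f(\omega)=e^{\omega^2/2}\widehat g(\omega)$. Since $\deg p\le2k+1$ and

$$e^{\omega^2/2}\big|\partial_\omega^je^{-\omega^2}\big|=\pi^{1/4}\sqrt{2^jj!}\,|\psi_j(\omega)|,$$

Fourier inversion gives $f*\phi=g$ and $\|f\|_\infty\le(C_s')^{k+1}\sqrt{(2k+1)!}$. Rescaling shows that $\Gamma_k\ge1/\|f\|_\infty>0$. Stirling's formula and Equation 12 complete the proof. □

At $s=1$ and $k=2$, Equation 15 gives $\Gamma_2\le\sqrt{120}/45$, so $A_2(1)<0.714$.

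### D.3 The First-Order Rule

The equation $2\cosh(sx_0)=e^{x_0^2/2}$ has a unique positive solution, and it exceeds $2s$. For $f_*(x)=\operatorname{sign}\{x(x_0-|x|)\}$,

$$(f_**\phi)'(\pm s)=2\phi(s)\big[1-2e^{-x_0^2/2}\cosh(sx_0)\big]=0.$$

Thus $f_*$ is admissible for $k=1$.

Put $\theta=\tanh(sx_0)/x_0<1/s$ and $c=\theta/(1-s\theta)$. The functions

$$F_y(x)=[1-yc(x-ys)]\phi(x-ys)$$

belong to $E_y$ and integrate to one. Their difference $F_+-F_-$ has the sign of $\tanh(sx)-\theta x$. This sign is $f_*(x)$, because $\tanh(sx)/x$ decreases on $(0,\infty)$. By Equation 13, every admissible $f$ satisfies

$$g(s)-g(-s)=\int f(F_+-F_-)\le\|F_+-F_-\|_1,$$

with equality for $f_*$. Its balanced accuracy is Equation 4.

For $s=1$, we obtain $x_0\approx2.0174$ and $\Gamma_1\approx0.3763$. Equation 12 gives $0.688<A_1(1)<0.806$.

## E COMBINING THE BOUNDS

*Proof of Proposition 1.* Let $k=\lfloor\min\{\alpha,2\beta\}\rfloor$. Both $\alpha$ and $2\beta$ exceed $k$, so Proposition 3(b) gives the upper bound.

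In Proposition 4, $\delta=d^{-(k+1)/2+o(1)}$. If $\alpha<k+1$, then $\eta\to0$, and part (b) gives the lower bound with zero leakage. Otherwise $2\beta<k+1$, so eventually $\delta\le\varepsilon$, and part (a) applies. □

*Proof of Corollary 1.* If $c<1/2$, choose $c'\in(c,1/2)$ and $k=\lfloor c's^2\rfloor$. Then $\ell=d^{o(1)}$ and

$$\eta^2\le2d^{(c-c'+o(1))s^2}\longrightarrow0.$$

Propositions 4(b) and 2(a) give $V_0\to1$ in probability.

If $c>1/2$, choose $1/2<c'<\min\{c,1\}$ and again put $k=\lfloor c's^2\rfloor$. Eventually $\binom{d+k}{k}\le(d+1)^k\le H$. Propositions 3(a) and 2(a) give $V_0\le1/2+o(1)$ almost surely. A constant representation attains $1/2$. □

*Proof of Corollary 2.* No nonzero polynomial vanishes on a set of positive measure. For each $k$, finite dimensionality therefore provides a finite subset satisfying Proposition 3(a). Add any chosen world of the set to this subset. Its optimal AUROC is at most $A_k(s)$ for every $k$, and Proposition 2(b) gives $A_k(s)\to1/2$. □
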